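# State-Tracking in Linear RNNs Through Deleting Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Recurrent Neural Networks (LRNNs) can implement every finite state automaton in finite precision if their state-transition matrices are products of generalized Householder matrices with eigenvalues in $[-1,1]$. Grazzi et al. (2025) derived this theorem from the Krohn–Rhodes decomposition, using up to $2^N$ layers for $N$ states. We give a direct proof from two short lemmas, with no decomposition theorem and no semigroup theory. The network maintains a list of all states. At each step it applies the input letter to the list, appends $1,\dots,N$, and deletes duplicates. Each entry after the first takes one layer, so $N-1$ layers suffice. This confirms a conjecture of Grazzi et al., and a separate argument shows that the bound is optimal. We also reprove their impossibility theorems for parity and modular counting by a single monotonicity argument.

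## 1 Introduction

LRNNs such as Mamba and DeltaNet process a sequence in linear time by updating their state with an affine map. Which finite systems they can track depends on the matrices allowed in that map. Grazzi et al. (2025) showed that nonnegative eigenvalues rule out even parity, whereas products of generalized Householder (GH) matrices with eigenvalues in $[-1,1]$ suffice for all regular languages. The second result, their Theorem 4, is our main subject.

The difficulty is that these products have norm at most one. The usual one-hot simulation of an automaton is therefore unavailable, since merging two states needs norm at least $\sqrt2$. The original proof passes this difficulty to the Krohn–Rhodes theorem. We replace that theorem by one explicit rule. Keep the states $1,\dots,N$ in a list $(a_1,\dots,a_N)$, and when a letter acts as the map $f$, read

$$f(a_1),\dots,f(a_N),\;1,\dots,N \tag{1}$$

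from left to right, keeping only first occurrences. The head of the list follows the automaton. Every entry, once the entries to its right are known, is either permuted or overwritten, and one layer can do both.

Our *contributions* are the following.

1. We give a self-contained proof of the regular language theorem that meets all of its original bounds and lowers the depth from $2^N$ to $N-1$ (Theorem 3). The whole proof is Appendix B.
2. We reprove the parity and modular counting theorems without Jordan forms or growth estimates (Theorems 1 and 2).
3. We show that depth $N-1$ cannot be improved at any width (Theorem 4).

The three arguments are independent of one another.

## 2 Related Work

**Expressivity Results.** Sarrof et al. (2024) proved that diagonal LRNNs with nonnegative entries cannot solve parity, by showing that the state becomes constant on the input $11\dots1$. Grazzi et al. (2025) extended this to general matrices and to modular counting. We keep their strategy and simplify its execution. Such results depend on the model of arithmetic (Nowak et al., 2026; Petty et al., 2026), and we use that of Grazzi et al.

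If matrices of norm greater than one are allowed, constant depth suffices for all regular languages (Merrill et al., 2024; Peng et al., 2025; Merrill et al., 2026). Under the norm bound, Siems et al. (2025) treat gated models with fewer GH factors, again through Krohn–Rhodes. The recent comparison of Siems et al. (2026) relies on that result for the norm-bounded case.

**Cascade Decompositions.** Every automaton is simulated by a cascade of components whose inputs act as permutations or constants (Krohn & Rhodes, 1965; Zeiger, 1967). Grazzi et al. cite the version of Maler & Pnueli (1994). The closest argument to ours is that of Ginzburg (1968), as streamlined by Kern (2016, Section 4). It tracks a state that the automaton is *not* in, re-indexes the remaining states, and repeats. The idea of excluding states, the split into injective and non-injective cases, and the linear length of the cascade all come from that work.

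Rule (1) replaces their recursion by a closed form, so no intermediate automata or re-indexings are needed. We have not found this form in the literature, although ordered lists of states are familiar from latest appearance records (Gurevich & Harrington, 1982).

## 3 Background

### 3.1 Linear Recurrent Neural Networks (LRNNs)

A layer maps inputs $x_t\in\mathbb R^l$ to outputs $\hat y_t\in\mathbb R^p$ by

$$H_t=A(x_t)H_{t-1}+B(x_t),\qquad \hat y_t=\mathrm{dec}(H_t,x_t),\qquad H_t\in\mathbb C^{n\times d}. \tag{2}$$

Each layer has its own initial state $H_0$ and its own functions $A$, $B$, $\mathrm{dec}$, which may be arbitrary. Its outputs are the inputs of the next layer.

A GH matrix with eigenvalues in $[-1,1]$ is a matrix $I-rr^\top$ with $r\in\mathbb R^n$ and $\|r\|^2\le2$. We write $\mathcal M^n_k([-1,1])$ for the set of products of $k$ such matrices. Since $r=0$ is allowed, this set contains all shorter products.

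**Finite Precision.** We adopt both conventions of Grazzi et al. (2025, Appendices A.4 and B.1). In Theorems 3 and 4, arithmetic is exact, and all numbers that occur must lie in one finite subset of $\mathbb R$ that does not depend on the input.

In Theorems 1 and 2, a finite set $\mathbb D\subset\mathbb R$ is given. The function $\mathrm{cast}$ rounds to the nearest element of $\mathbb D$, breaking ties downward, and acts separately on the real and imaginary part of each matrix entry. With $A_i=A(x_i)$, $B_i=B(x_i)$ and $B_0=H_0$, a layer computes

$$\widehat H_t=\mathrm{cast}\Big(\sum_{i=0}^t\mathrm{cast}(A_t\cdots A_{i+1}B_i)\Big),\qquad \hat y_t=\mathrm{cast}\big(\mathrm{dec}(\widehat H_t,x_t)\big). \tag{3}$$

We use only that $\mathrm{cast}$ is nondecreasing with finite range. It therefore turns an eventually monotone sequence into an eventually constant one.

### 3.2 Formal Language Theory

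**Finite State Automata.** A finite state automaton (FSA) $\mathcal A=(\Sigma,Q,q_0,\delta)$ has a finite alphabet $\Sigma\subset\mathbb N$, a finite state set $Q$, an initial state $q_0$, and a transition function $\delta:Q\times\Sigma\to Q$, extended to words as usual. We take all states to be reachable. The regular languages are the sets $\{w:\delta(q_0,w)\in R\}$ with $R\subseteq Q$.

**Implementing an FSA.** An LRNN *implements* $\mathcal A$ if there is a function $g$ that, for every word $w$, sends the tuple of layer states reached after $w$ to $\delta(q_0,w)$. Such a $g$ is onto and commutes with the transitions, so it is a homomorphism of automata, as Grazzi et al. require.

## 4 Theoretical Analysis

### 4.1 Limitations of LRNNs with Real Eigenvalues

We begin with Theorems 1 and 2 of Grazzi et al. (2025).

**Theorem 1 (Parity).** *If a finite precision LRNN with finitely many layers recognizes $(11)^*$, then some matrix $A(x)$ of some layer has an eigenvalue outside $[0,\infty)$. In particular, this holds for every such LRNN that solves parity.*

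**Theorem 2 (Modular Counting).** *Suppose a finite precision LRNN with $L$ layers recognizes $(1^m)^*$, where $m$ is not a power of two. Then, for some $i\le L$, some product $A(x_1)\cdots A(x_{2^{i-1}})$ of matrices of layer $i$ has a non-real eigenvalue.*

The proofs in Appendix A rest on one fact: if $M$ has only nonnegative eigenvalues, the entries of $M^k$ are eventually monotone in $k$. This follows from Cayley–Hamilton by removing one linear factor at a time. Monotonicity makes it unnecessary to identify a dominant term or to treat limits on a rounding boundary. Real eigenvalues reduce to nonnegative ones by squaring.

### 4.2 Expressivity of Products of Generalized Householder Matrices

We now state the main theorem. It contains Theorem 4 of Grazzi et al. (2025), which asks for $s\le2^{|Q|}$, $n\le|Q|$, $p\le s$, $d=1$, the same matrices $A$, and $B$ with values in $\mathbb N^n$.

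**Theorem 3 (Regular Languages).** *Every FSA with $N$ states is implemented by a finite precision LRNN with $s=\max(1,N-1)$ layers, each having $n=N$, $d=1$, $p\le s$,*

$$A:\mathbb R^l\to\mathcal M^n_n([-1,1])\qquad\text{and}\qquad B:\mathbb R^l\to\{0,1\}^n.$$

*The last layer outputs the current state of the FSA. Hence such LRNNs recognize every regular language.*

The proof in Appendix B assigns one layer to each position $N,N-1,\dots,2$ of the list. To see why this works, let $f$ send $1,2,3,4$ to $2,3,2,1$. Rule (1) gives

$$(1,2,3,4)\mapsto(2,3,1,4),\qquad(2,1,3,4)\mapsto(3,2,1,4).$$

Since $f$ is injective on $\{1,2\}$, the second entry is simply moved by $f$. Since $f$ is not injective on $\{1,2,3\}$, the third entry becomes $1$ however those three states were ordered.

**Discussion.** A component of a cascade reads the states that earlier components held *before* the current letter, but the decoder in (2) sees only the state *after* it. The original proof passes on the latter, and its reset $A=0$ erases the former. This can be repaired with extra delay layers. We need none, because our reset saves the old value along the all-ones vector, which permutations leave fixed.

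Grazzi et al. conjectured that linear depth suffices. Theorem 3 confirms this, and the next result, proved in Appendix C, shows that its depth is exact in the worst case.

**Theorem 4 (Optimal Depth).** *Let $\mathcal A$ have $N$ states and one letter for each map $Q\to Q$. A finite precision LRNN that implements $\mathcal A$ and satisfies $\|A(x)\|\le1$ in every layer has at least $N-1$ layers, whatever its dimensions.*

## 5 Conclusion

The regular language theorem follows from a rule for updating a list and a layer that remembers one step back. The resulting network has optimal depth. The accompanying impossibility theorems follow from eventual monotonicity.

**Limitations and Future Work.** As in the original construction, $A$ and $B$ are lookup tables that may be very large, and we make no claim about learning them. Unlike the full Krohn–Rhodes theorem, rule (1) does not control which permutation groups appear; Theorem 3 does not need this. Theorem 4 assumes exact arithmetic, and we do not address how much depth can be saved by exploiting rounding.

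## References

- A. Ginzburg. *Algebraic Theory of Automata*. Academic Press, 1968.
- R. Grazzi, J. Siems, A. Zela, J. K. H. Franke, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025. arXiv:2411.12537.
- Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.
- J. M. Howie. The subsemigroup generated by the idempotents of a full transformation semigroup. *J. London Math. Soc.* 41, 1966.
- T. Kern. Generating the functions with regular graphs under composition. arXiv:1610.07535, 2016.
- K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.* 116, 1965.
- O. Maler, A. Pnueli. On the cascaded decomposition of automata, its complexity and its application to logic. 1994.
- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
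- F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. 2025.
- J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- J. Rhodes, B. Tilson. Lower bounds for complexity of finite semigroups. *J. Pure Appl. Algebra* 1, 1971.
- Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: a formal language perspective. *NeurIPS*, 2024.
- J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, R. Grazzi. DeltaProduct: improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.
- J. Siems et al. Complex KDA: understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
- H. P. Zeiger. Cascade synthesis of finite-state machines. *Information and Control* 10, 1967.

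# Supplementary Material

Appendix A proves Theorems 1 and 2, Appendix B proves Theorem 3, and Appendix C proves Theorem 4.

## A Parity and Modular Counting – Proofs

The first lemma is a discrete version of the classical Rolle argument for exponential polynomials.

**Lemma 1.** *If all eigenvalues of $M\in\mathbb C^{n\times n}$ lie in $[0,\infty)$, then for every $C\in\mathbb C^{n\times d}$ the sequence $\mathrm{cast}(M^kC)$ is eventually constant.*

*Proof.* Call a real sequence *one-signed* if it is eventually $\ge0$ or eventually $\le0$. Put $(\Delta_\lambda u)_k=u_{k+1}-\lambda u_k$.

If $\lambda\ge0$ and $\Delta_\lambda u$ is one-signed, then so is $u$. Indeed, after replacing $u$ by $-u$ if necessary, we have $u_{k+1}\ge\lambda u_k$ from some index on. From there, $u$ is either always negative, or becomes nonnegative and stays so.

Let $a_k$ be the real or imaginary part of an entry of $M^kC$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$. They are real, so Cayley–Hamilton gives $\Delta_{\lambda_1}\cdots\Delta_{\lambda_n}a=0$. The operators commute, so also $\Delta_{\lambda_1}\cdots\Delta_{\lambda_n}(\Delta_1a)=0$. Applying the previous paragraph $n$ times shows that $\Delta_1a$ is one-signed. Thus $a$ is eventually monotone, and $\mathrm{cast}(a_k)$ is eventually constant. ∎

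**Lemma 2.** *Suppose the input of a layer eventually has period $P$, and that for all large $r$ the eigenvalues of $A_{r+P}\cdots A_{r+1}$ lie in $[0,\infty)$. Then the output eventually has period $P$.*

*Proof.* Fix a large $r$ and put $M=A_{r+P}\cdots A_{r+1}$. By periodicity, the sum in (3) at time $r+kP$ is

$$Z_k=\sum_{i=0}^r\mathrm{cast}(M^kC_i)+\sum_{j=0}^{k-1}\sum_{i=1}^P\mathrm{cast}(M^jD_i),$$

where $C_i=A_r\cdots A_{i+1}B_i$ and $D_i=A_{r+P}\cdots A_{r+i+1}B_{r+i}$. By Lemma 1, $Z_{k+1}-Z_k$ is eventually constant. The real and imaginary parts of the entries of $Z_k$ are thus eventually monotone, so $\widehat H_{r+kP}=\mathrm{cast}(Z_k)$ is eventually constant in $k$. Taking $P$ consecutive values of $r$ shows that $\widehat H_t$, and hence $\hat y_t$, eventually has period $P$. ∎

### A.1 Proof of Theorem 1

Suppose all eigenvalues lie in $[0,\infty)$, and feed in $111\dots$. Apply Lemma 2 with $P=1$ to each layer in turn. The final output is eventually constant, so it cannot separate even lengths from odd ones. ∎

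### A.2 Proof of Theorem 2

Suppose all the products in the statement have only real eigenvalues, and feed in $111\dots$. Assume that the input of layer $i$ eventually has period $2^{i-1}$, as it does for $i=1$. For large $r$, the matrix $A_{r+2^i}\cdots A_{r+1}$ is then the square of a matrix with real eigenvalues. By Lemma 2, the output of layer $i$ eventually has period $2^i$.

By induction, the final output eventually has period $2^L$. For a large multiple $t$ of $m$, the network accepts $1^t$ and therefore also $1^{t+2^L}$. So $m$ divides $2^L$, a contradiction. ∎

## B Products of Generalized Householder Matrices – Proofs

Let $Q=\{1,\dots,N\}$ and $q_0=1$. If $N=1$, one layer with $A=1$, $B=0$ and constant output suffices, so assume $N\ge2$.

### B.1 Deleting Duplicates

A *list* is an ordering $a=(a_1,\dots,a_N)$ of $Q$. For $f:Q\to Q$, let $f\star a$ be the list obtained from

$$f(a_1),\dots,f(a_N),\;1,\dots,N$$

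by keeping the first occurrence of each state. Its first entry is $f(a_1)$.

**Lemma 3.** *For each $k$ we have $(f\star a)_k=\varphi(a_k)$, where $\varphi:Q\to Q$ is a permutation or a constant map that depends only on $f$ and the tail $(a_{k+1},\dots,a_N)$.*

*Proof.* The tail determines the set $S=\{a_1,\dots,a_k\}$.

If $f$ is injective on $S$, the first $k$ terms are all kept, so $(f\star a)_k=f(a_k)$. Take for $\varphi$ a fixed permutation of $Q$ extending $f|_S$.

Otherwise, the first $k$ terms fill only $|f(S)|<k$ places. The remaining places, including place $k$, are filled from $f(a_{k+1}),\dots,f(a_N),1,\dots,N$ by skipping repeats and members of $f(S)$. This depends only on $f$ and the tail, so we can take $\varphi$ constant. ∎

### B.2 A Layer That Remembers One Step Back

**Lemma 4.** *Fix $z_0\in Q$ and let $z_t=\varphi_{x_t}(z_{t-1})$, where each $\varphi_x:Q\to Q$ is a permutation or a constant map. There is a layer with finitely many reachable states $h_t\in\mathbb R^N$, with $A(x)\in\mathcal M^N_N([-1,1])$ and $B(x)\in\{0,1\}^N$, such that $h_t$ determines $z_t$ and $(h_t,x_t)$ determines $z_{t-1}$.*

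*Proof.* Let $e_1,\dots,e_N$ be the standard basis and $v=(1,\dots,1)^\top/\sqrt N$. Let $u\perp v$ be a unit vector with distinct entries, for instance with $u_i$ proportional to $2i-N-1$. Set $h_0=e_{z_0}$.

- If $\varphi_x$ is a permutation, let $A(x)e_i=e_{\varphi_x(i)}$ and $B(x)=0$. The update sends $e_z+\gamma v$ to $e_{\varphi_x(z)}+\gamma v$.
- If $\varphi_x\equiv c$, let $A(x)=vu^\top$ and $B(x)=e_c$. The update sends $e_z+\gamma v$ to $e_c+u_zv$.

Hence $h_t=e_{z_t}+\gamma_tv$ with $\gamma_t\in\{0,u_1,\dots,u_N\}$, which leaves finitely many states. The position of the largest entry of $h_t$ gives $z_t$, and then $\gamma_t$ is known too. After a permutation, $z_{t-1}=\varphi_{x_t}^{-1}(z_t)$. After a constant map, $z_{t-1}$ is the unique $i$ with $u_i=\gamma_t$.

It remains to factor the matrices. A permutation matrix is a product of at most $N-1$ swaps $I-(e_i-e_j)(e_i-e_j)^\top$, as Grazzi et al. also observe. If $r_1,\dots,r_{N-1}$ is an orthonormal basis of $u^\perp$, then

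$$vu^\top=\big(I-(u-v)(u-v)^\top\big)\prod_{i=1}^{N-1}(I-r_ir_i^\top),$$

because the last $N-1$ factors multiply to $uu^\top$ and the first sends $u$ to $v$. Each factor has the form $I-rr^\top$ with $\|r\|^2\le2$. ∎

### B.3 Proof of Theorem 3

For the input $w_1w_2\dots$, define lists

$$a^0=(1,\dots,N),\qquad a^t=\delta(\cdot,w_t)\star a^{t-1}.$$

Then $a^t_1=\delta(q_0,w_1\dots w_t)$. Stack one layer for each $k=N,N-1,\dots,2$, in that order. We arrange that layer $k$ receives

$$x_t=(w_t,\;a^{t-1}_N,\dots,a^{t-1}_{k+1}),$$

which for $k=N$ is just the letter $w_t$.

By Lemma 3, the sequence $z_t=a^t_k$ has the form required in Lemma 4, and we use the layer built there. On inputs that never occur we put $A=I$ and $B=0$. The decoder can recover $a^{t-1}_k$. For $k>2$, it appends this number to $x_t$, which produces the input of the next layer and has length $N-k+2\le N-1$. For $k=2$, it knows all entries of $a^{t-1}$ but the first, hence the first as well, and it outputs $\delta(a_1^{t-1},w_t)=a^t_1$.

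The layer states at time $t$ determine $a^t_2,\dots,a^t_N$. Let $g$ return the remaining element of $Q$, which is $a^t_1$. Thus the network implements the FSA. All inputs, matrices, states and outputs range over finite sets, so it has finite precision. ∎

**Remark.** The decoders can even be linear, with $p=1$. Going through the layers in order, replace $\mathrm{dec}$ by a linear functional that is injective on the finitely many pairs $(h_t,x_t)$. Its value determines the old output, so the old decoding can be absorbed into $A$ and $B$ of the next layer. The value in the last layer determines the state of the FSA.

## C LRNNs of Norm at Most One Need $N-1$ Layers

For distinct elements $a,b$ of a finite set $S$, let $[a\to b]$ send $a$ to $b$ and fix everything else. We use the theorem of Howie (1966) that *every non-bijective map $S\to S$ is a composition of maps $[a\to b]$*. We also use two standard facts: a self-map of a finite set has an idempotent power, and an idempotent linear map of norm at most one is an orthogonal projection. The descent through idempotents is modelled on lower bounds for Krohn–Rhodes complexity (Rhodes & Tilson, 1971).

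*Proof of Theorem 4.* Suppose the network has $s\le N-2$ layers. We prove the following for $j=0,\dots,s$.

> There are a word $y$ and a set $S\subseteq Q$ of size $N-j$ containing $\delta(q_0,y)$, such that every map $S\to S$ is induced by a loop. Here a *loop* is a word $w$ that maps $S$ into $S$ and for which the first $j$ layers have the same states after $yw$ as after $y$.

For $j=s$ we have $|S|\ge2$, so some loop changes the state of the FSA without changing the state of any layer. This is the desired contradiction.

For $j=0$, take the empty word and $S=Q$. Now assume the claim for some $j<s$.

**Loops act affinely.** Loops are closed under concatenation. Let $X$ be the finite set of states of layer $j+1$ reached after $yw$, as $w$ ranges over loops. From any of these states, a further loop $w$ feeds this layer inputs that depend only on $w$. It therefore acts by an affine map $T_w$ that sends $X$ into $X$ and is nonexpansive in the Frobenius norm. Restrict these maps to the real affine hull of $X$, viewed as a Euclidean space with any origin. If $T_w$ is idempotent on $X$, it is idempotent on the hull, so its linear part is an orthogonal projection.

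**An invariant.** For distinct $a,b\in S$, choose a loop $w_{ab}$ inducing $[a\to b]$. Passing to a power, we may assume that $T_{w_{ab}}$ is idempotent. Call its linear part $P_{ab}$. Let $\Pi$ be the orthogonal projection onto the intersection $U$ of the ranges of all the $P_{ab}$. Since $\Pi P_{ab}=\Pi$, we have $\Pi T_{w_{ab}}h=\Pi h+c$ for a constant $c$, and idempotence forces $c=0$. Hence $\Pi T_u=\Pi$ for every concatenation $u$ of the words $w_{ab}$.

**A word that forgets everything else.** Choose a closed walk $c_0,c_1,\dots,c_m=c_0$ that uses every edge of the complete directed graph on $S$, without self-edges. Let $z$ be a power of $w_{c_1c_0}w_{c_2c_1}\cdots w_{c_mc_{m-1}}$ for which $T_z$ is idempotent. The map $[a\to b]$ has image $S\setminus\{a\}$ and is injective on $S\setminus\{b\}$. So $z$ maps $S$ into $S'=S\setminus\{c_0\}$ and permutes $S'$.

The linear part of $T_z$ is an orthogonal projection, and it is a product in which every $P_{ab}$ occurs. An orthogonal projection strictly shortens each vector that it does not fix. The product therefore fixes exactly $U$, and so equals $\Pi$. Thus $T_zh$ depends only on $\Pi h$, which gives $T_zT_uT_z=T_z$ for every $u$ as above.

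**Completing the step.** It follows that the first $j+1$ layers have the same states after $yzuz$ as after $yz$. Every map $S'\to S'$ extends to a non-bijective map $S\to S$, so by Howie's theorem it is induced by some $u$. Since $z$ permutes $S'$, it is also induced by some $uz$. The claim therefore holds for $j+1$, with the word $yz$ and the set $S'$. ∎
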